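# Minimax Transferability of Downsampled Graph Convolutional Networks Is Determined by the Degree Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph convolutional network (GCN) for a large sparse graph is often trained on the subgraph induced by a random fraction $p$ of its $N$ nodes. Known transfer bounds vanish only if the sampled nodes keep many neighbors. We study the smallest excess loss that any training method can guarantee from such a sample, over all graphs whose nonzero degrees lie between $d$ and $\Delta$. We find an explicit quantity $T(N,p,d,\Delta)$ that determines it. Over a wide range of parameters and for every fixed depth of at least two, the optimal error of mean-aggregation ReLU networks is $1/T$, up to a power of $\log T$. For both mean and symmetric normalization, the error vanishes exactly when $T\to\infty$. When degrees are heterogeneous, the critical sample size is $N/(d\log N)$. When they are comparable, $N^{1-\alpha}/d$ nodes give error of order $\alpha$, up to logarithms of $1/\alpha$. Transfer is therefore possible even when almost every sampled node has lost all of its neighbors.

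## I. Introduction

Training a GCN on a large graph is expensive, so a common remedy is to train on a random induced subgraph and reuse the weights. On a sparse graph, this removes most of the neighborhoods that the network aggregates. Shu, Sheng, Ji, Feng and Hu [1] asked how the size, the degrees and the sampling rate govern such a transfer. For a sparse random graph model with average degree $\bar d$, they bounded the distance between the outputs on $N$ nodes and on $n$ sampled nodes. Their bound grows like $N/\sqrt{n\bar d}$, so it leaves open when transfer is possible.

Other work on transferability does not settle this question. Bounds for graphons and latent position graphs [2]–[5] vanish only when the degrees of the small graph diverge. Results for bounded degrees discretize an operator [6] or sample whole neighborhoods [7]. Wang et al. [8] observe that random node sampling changes the training objective.

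The closest results come from statistics. Klusowski and Wu [9] found the optimal sampling rate for counting a fixed motif. Jana, Polyanskiy and Wu [10] estimate the profile of a population with error $O(1/(p\log N))$, and show that this is sharp for constant $p$. In graph terms, the profile is the distribution of component sizes in a disjoint union of cliques. Their work builds on the estimation of unseen species [11] and on complex-analytic methods for population recovery [12], [13]. A GCN loss, however, nests nonlinear averages over overlapping neighborhoods of unknown sizes.

This paper determines the optimal transfer error for that loss, with no generative model for the graph. We borrow the conformal-mapping viewpoint of [10], [12], [13], the moment-matching method for lower bounds, and the idea of degrading data further in order to extrapolate back [14].

**Contributions:**

- We give a training method that estimates the full-graph loss, uniformly over the weights, from one downsampled graph.
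- We prove a lower bound for all training methods. For mean aggregation it matches the upper bound jointly in $N$, $p$, $d$ and $\Delta$, up to a power of the logarithm of the inverse error.
- We obtain a necessary and sufficient condition for vanishing transfer error under both standard normalizations.

## II. Preliminaries

Graphs are finite and undirected, and may have loops. A node $v$ has $d_v$ neighbors, a feature vector $x_v$ with entries in $[-1,1]$, and a label $y_v\in[-1,1]$. The shift operator $\mathbf S$ is either the mean aggregator $\mathbf P=\mathbf D^{-1}\mathbf A$ or the symmetric normalization $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$. Rows of isolated nodes are zero. The normalization in [1] instead divides by a multiple of the square root of the expected number of edges. That operator tends to zero on large bounded-degree graphs, so we normalize by degrees.

Starting from the feature matrix $\mathbf X^0$, the layers are
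$$
\mathbf X^l=\sigma\Big(\sum_{i=0}^{Q}\mathbf S^i\mathbf X^{l-1}\mathbf H_{l,i}+\mathbf 1\boldsymbol\beta_l^{\top}\Big),\qquad 1\le l\le L. \tag{1}
$$
The last layer has one channel and omits $\sigma$. Write $\mathcal H$ for all weights and biases, and $\Phi(G,\mathcal H)$ for the output. The loss on a graph with $N$ nodes is
$$
R_G(\mathcal H)=\frac1N\sum_v\ell\big(\Phi(G,\mathcal H)_v,y_v\big).
$$

**AS1.** The depth $L\ge2$, the filter order $Q\ge1$ and the widths are fixed. The parameter set $\Theta$ consists of all $\mathcal H$ with entries in $[-B,B]$, where $B\ge1$ is fixed.

**AS2.** The activation is ReLU and $\ell(z,y)=|z-y|$.

Our upper bounds hold for every Lipschitz loss and, when $\mathbf S=\mathbf P$, for every Lipschitz activation. Positive constants $c,C,N_0$ depend only on these fixed choices, and $c,C$ may change between lines. The operator $\mathbf P$ contracts the maximum norm and the symmetric operator contracts the Euclidean norm. Hence, on every graph, $R_G$ is bounded by $C$ and is $C$-Lipschitz on $\Theta$.

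## III. A Class of Sparse Graphs and Downsampling

### A. Graphs with a Given Degree Range

**Definition 1.** For integers $1\le d\le\Delta$, let $\mathcal G(N,d,\Delta)$ be the set of $N$-node graphs in which every nonzero degree lies in $[d,\Delta]$. Features and labels are arbitrary.

Taking $d=1$ gives all graphs of maximum degree at most $\Delta$.

The downsampled graph $G_p$ keeps each node independently with probability $p\in(0,1/2]$, together with its features, its label and its edges to other kept nodes. Its expected size is $n=pN$. This is the Bernoulli version of the downsampling in [1].

**Definition 2.** A training method is a possibly randomized map from $G_p$, without node names, to weights $\widehat{\mathcal H}\in\Theta$. It may use $N,p,d,\Delta$. The *optimal transfer error* is
$$
\mathcal E=\inf_{\widehat{\mathcal H}}\ \sup_{G\in\mathcal G(N,d,\Delta)}\mathbb E\Big\{R_G(\widehat{\mathcal H})-\min_{\Theta}R_G\Big\}.
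$$

### B. A Training Method for Downsampled Graphs

Minimizing the loss on $G_p$ can fail even at $p=1/2$. Give every node the feature $1$. Let three quarters of the nodes form a matching and have label $1$, and let the rest be isolated with label $0$. The network $\sigma(\mathbf Sx)$ has zero loss. But with high probability most isolated nodes of $G_p$ have label $1$. Every minimizer of $R_{G_p}$ then predicts $1$ everywhere and has excess loss $1/4$.

Our method corrects the loss before minimizing it:

1. Approximate $R_G(\mathcal H)$ by a combination of statistics, each of which takes at most $K$ random steps in the graph.
2. Thin $G_p$ further, at several rates, and evaluate these statistics at each rate.
3. Extrapolate the values to the full graph, and minimize the resulting loss.

Each step is restricted to its own random subset of the nodes, of density about $1/d$. This hardly changes an average over at least $d$ neighbors, but it shortens the distance over which we must extrapolate.

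## IV. Transferability of Graph Convolutional Networks

Define
$$
k_*=\frac{\log N}{\log\big(1+\sqrt{\log N/(p\Delta)}\,\big)},\qquad
T=1+p\log N+k_*\sqrt{\frac d\Delta}. \tag{2}
$$

**Theorem 1** (Optimal transfer error). *Assume AS1, AS2 and $\mathbf S=\mathbf P$. If $N\ge N_0$, $pd\le\log N$ and $\max\{8d,\log^2N\}\le\Delta\le N^{0.99}$, then*
$$
\frac cT\ \le\ \mathcal E\ \le\ \frac{C\log^{2L+3}(eT)}{T}.
$$

**Theorem 2** (Threshold for transfer). *Assume AS1 and AS2, with either normalization. Consider any sequence of parameters with $\Delta\to\infty$ and $8d\le\Delta\le N^{0.99}$. Then $\mathcal E\to0$ if and only if $T\to\infty$.*

**Discussion.** The condition $pd\le\log N$ describes the sparse regime, in which a node of degree $d$ keeps at most logarithmically many neighbors on average. The condition $\Delta\le N^{0.99}$ excludes graphs dominated by a few hubs, which the sample can miss altogether.

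Informally, $k_*$ is the number of moments of a neighborhood that one sample reveals. A factor $\sqrt{\Delta/d}$ is lost because the size of the neighborhood is unknown. The term $p\log N$ is the counterpart of the rate in [10]. Depth affects only the constants and the logarithmic factor.

The quantity $T$ increases with the sampling rate and with the degree $d$, in agreement with the trends reported in [1]. It decreases with $\Delta$. At a fixed sampling rate it *increases* with $N$, because a larger graph supplies more of the rare neighborhoods that survive downsampling. For $d=1$ the lower bounds are proved on forests, so bounding the average degree does not make the problem easier.

Some questions remain open. For symmetric normalization, under the other hypotheses of Theorem 1, we only place the error between $c/T$ and $T^{-1/4+o(1)}$. For $\Delta<\log^2N$ we do not claim a sharp rate. The lower bounds concern uniform node downsampling, and do not apply to samplers that explore neighborhoods.

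## V. Examples

These examples are evaluations of (2), within the hypotheses of the theorems.

*Heterogeneous degrees.* If $\Delta\ge d\log^2N$, then (3) below gives
$$
T\asymp1+p\log N+\sqrt{pd\log N}.
$$
The error vanishes exactly when $n\gg N/(d\log N)$. This includes rates with $pd\to0$, at which a node of degree $d$ usually loses all its neighbors.

*Comparable degrees.* If $\Delta=8d$ and $pd=1$, then $T\asymp\log N/\log\log N$. The error vanishes although the sample has bounded expected degrees.

*Polynomially small rates.* If $\Delta/d$ and $\alpha>0$ are fixed and $p\Delta=N^{-\alpha}$, then $T\to1+(2/\alpha)\sqrt{d/\Delta}$. The upper bound, Theorem 3 below, also holds for constant $\Delta$. Thus on bounded-degree graphs, every fixed accuracy is reached with $N^{1-\alpha}$ nodes for some $\alpha>0$.

## Appendix A. Preliminaries

### A. Two Rate Functions

Let $\varphi(k)=k\log(1+k/(p\Delta))$, so that $\varphi(k)/k$ is increasing. Put $x=\sqrt{\log N/(p\Delta)}$. The inequalities $x/(1+x)\le\log(1+x)\le x$ give $x\le k_*/(p\Delta)\le x(1+x)$. Therefore
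$$
\sqrt{p\Delta\log N}\le k_*\le\log N+\sqrt{p\Delta\log N},\qquad
\log N\le\varphi(k_*)\le2\log N. \tag{3}
$$

For $0<b\le1\le\Delta'$, let
$$
\kappa(b,\Delta')=\sqrt{\Delta'}\,\log\Big(1+\frac1{b\sqrt{\Delta'}}\Big).
$$
This function decreases in $b$ and increases in $\Delta'$. Hence $\log(1+1/b)\le\kappa(b,\Delta')\le1/b$.

Throughout Appendices A–C, $K\ge1$ is an integer and
$$
\Lambda=\log(eK),\quad \eta=\min\Big\{1,\frac\Lambda d\Big\},\quad
b=\min\Big\{1,\frac p{\min\{1,2K\eta\}}\Big\},\quad \Delta'=\eta\Delta.
$$
We write $\kappa=\kappa(b,\Delta')$. Note that $\Delta'\ge1$ and $(1-\eta)^d\le1/K$.

### B. Results from Approximation Theory

**Jackson's theorem** [15]. For each integer $\nu\ge1$ there is a linear operator $\mathcal J_\nu$ of norm one from $C[-1,1]$ to the polynomials of degree at most $\nu$, such that $\|\mathcal J_\nu h-h\|_\infty\le C\operatorname{Lip}(h)/\nu$.

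**Paturi's theorem** [16], in a special case. There is an absolute constant $c_0\in(0,1]$ with the following property. For integers $1\le m\le D/2$, every real polynomial within $1/3$ of the indicator of $m$ on $\{0,\dots,D\}$ has degree at least $2c_0\sqrt{mD}$.

### C. A Polynomial Form of the Loss

We use functions $f(o,v)$ of a graph, a root $o$ and a node $v$. With $0/0=0$, define
$$
(\widetilde{\mathbf P}f)(o,v)=\frac{1-(1-\eta)^{d_v}}{d_v}\sum_{u\sim v}f(o,u),
$$
$$
r(o,v)=\frac{d_o-d_v}{d_o+d_v},\qquad \tilde r(o,v)=\big(1-(1-\eta)^{d_o+d_v}\big)\,r(o,v).
$$
On $\mathcal G(N,d,\Delta)$, these differ from $\mathbf P$ and $r$ by at most $1/K$, in the operator norm for the maximum norm and pointwise, respectively.

**Definition 3.** *Monomials* and their *orders* are defined recursively.

- A function of $(x_v,y_v)$ with values in $[-1,1]$ has order $0$.
- The function $\tilde r$ has order $2$.
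- If $f$ has order $k$, then $\widetilde{\mathbf P}f$ has order $k+1$.
- A product of monomials is a monomial, and orders add.

Every monomial is bounded by $1$. The *mass* of a linear combination is the sum of the absolute values of its coefficients. We write $\bar f(G)=N^{-1}\sum_of(o,o)$.

**Lemma 1.** *For each $\mathcal H\in\Theta$ there is a combination $f$ of monomials of order at most $K$, with mass at most $Ke^K$, such that $|R_G(\mathcal H)-\bar f(G)|\le\epsilon_K$ for all $G\in\mathcal G(N,d,\Delta)$. Here $\epsilon_K=C\Lambda^{2L+2}/K$ for mean aggregation, and $\epsilon_K=C\Lambda^{2L+4}/K^{1/4}$ for symmetric normalization.*

*Proof.* Composing one polynomial per layer would multiply the degrees. We avoid this by telescoping over accuracies, as in multilevel Monte Carlo [17].

Let $\mathcal P_\rho$ be the set of combinations with order at most $\rho$ and mass at most $e^\rho$. Then $\mathcal P_\rho\mathcal P_{\rho'}\subseteq\mathcal P_{\rho+\rho'}$. Call $f$ *$\gamma$-regular* if, for every $\rho\ge1$, it is within $C\log^\gamma(e\rho)/\rho$ of an element of $\mathcal P_\rho$, uniformly over graphs and pairs of nodes. Such an $f$ is bounded. Monomials of fixed order are $0$-regular, and $\widetilde{\mathbf P}$ preserves $\gamma$-regularity. All constants here are independent of $\eta$.

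*Claim.* If $f_1,\dots,f_q$ are $\gamma$-regular and $\psi:\mathbb R^q\to\mathbb R$ is Lipschitz, then $\psi(f_1,\dots,f_q)$ is $(\gamma+2)$-regular. The new constant depends only on the old one, $\gamma$, $q$, $|\psi(0)|$ and $\operatorname{Lip}(\psi)$.

Fix $J\ge1$. Choose approximants $f_{ij}\in\mathcal P_{2^j}$ of $f_i$ for $0\le j\le J$, and set $f_{i,-1}=0$. Put $a_j=C_1J^\gamma2^{-j}$ with $C_1\ge1$ large. Then
$$
g_{ij}=(f_{ij}-f_{i,j-1})/a_j
$$
takes values in $[-1,1]$ and belongs to $\mathcal P_{2^{j+1}}$. On $[-1,1]^{q(J+1)}$ consider
$$
\Psi(u)=\psi\Big(\sum_ja_ju_{1j},\ \dots,\ \sum_ja_ju_{qj}\Big).
$$
Apply $\mathcal J_{\nu_j}$ in the variable $u_{ij}$, where $\nu_j=2^{J-j}$. These operators have norm one. So the resulting polynomial $\Psi_J$ is bounded by $CJ^\gamma$, and
$$
\|\Psi_J-\Psi\|_\infty\le C\sum_{i,j}a_j/\nu_j\le CJ^{\gamma+1}2^{-J}.
$$

The Chebyshev coefficients of $\Psi_J$ are at most $2^{q(J+1)}\|\Psi_J\|_\infty$ in absolute value, and the Chebyshev polynomial of degree $i$ has mass at most $3^i$. Hence $\Psi_J$ has mass at most $CJ^\gamma\prod_{i,j}9^{\nu_j}$. Since $\sum_{i,j}\nu_j2^{j+1}=q(J+1)2^{J+1}$, we obtain $\Psi_J(g)\in\mathcal P_{C_2J2^J}$. Also, $\Psi(g)=\psi(f_{1J},\dots,f_{qJ})$ is within $CJ^\gamma2^{-J}$ of the target. Given $\rho$, take the largest $J$ with $C_2J2^J\le\rho$, or use the approximant $0$ if there is none. This proves the claim.

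*Mean aggregation.* Replacing $\mathbf P$ by $\widetilde{\mathbf P}$ changes the loss by at most $C/K$. Apply the claim once for each layer and once for $\ell$.

*Symmetric normalization.* Fix $o$. On its component let $w_v=\sqrt{d_o/d_v}$, with $w_o=1$ if $o$ is isolated. Then $w=\sqrt{(1+r)/(1-r)}$ and $\operatorname{diag}(w)\mathbf S=\mathbf P\operatorname{diag}(w)$. ReLU is positively homogeneous. So $\operatorname{diag}(w)\mathbf X^l$ obeys (1) with shift $\mathbf P$, inputs $w_vx_v$, and $w$ in place of $\mathbf 1$. The output at $o$ is unchanged.

Clip $w$ to $[1/\lambda,\lambda]$, where $\lambda=K^{1/4}$. This changes $w_v$ by at most $(1+w_v^2)/\lambda$. The output at $o$ therefore changes by at most
$$
\frac C\lambda\sum_{i=0}^{LQ}\sum_v\mathbf P^i(o,v)(1+w_v^2).
$$
By reversibility, $\mathbf P^i(o,v)w_v^2=\mathbf P^i(v,o)$. So the average change over $o$ is at most $C/\lambda$.

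The clipped weight is a function $\chi(r)$ on $[-1,1]$. It is $\lambda^3$-Lipschitz, because $dw/dr=(1+w^2)^2/(4w)$. By homogeneity, the resulting loss is $\lambda^3$ times the loss obtained with weight $\chi/\lambda^3$ and loss function $\ell(\lambda^3z,y)/\lambda^3$. These rescaled functions have bounded Lipschitz constants. Replace $\mathbf P,r$ by $\widetilde{\mathbf P},\tilde r$, and apply the claim to the inputs, the layers and the loss. The total error is at most $C/\lambda+C\lambda^3\Lambda^{2L+4}/K$. The mass is at most $\lambda^3e^K\le Ke^K$. ∎

## Appendix B. Proof of the Sampling Lemmas

**Lemma 2.** *Let $f$ be a monomial of order at most $K$, and let $G\in\mathcal G(N,d,\Delta)$. There is a polynomial $F$ with $F(1)=\bar f(G)$ such that, for complex $z$,*
$$
|F(z)|\le\Big(\frac{|z|}{1-|1-z|}\Big)^K\qquad\text{if }|1-z|<1, \tag{4}
$$
$$
|F(z)|\le e^{3K\Delta'|z|}\qquad\text{if }|z|\le\tfrac12. \tag{5}
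$$
*For $0<z\le b$, there is an unbiased estimator $\widehat F(z)$ of $F(z)$, computed from $G_p$, with variance at most $32K^3\Delta/(zN)$.*

*Proof.* **Colors.** For $z\in(0,1]$, put each node in a set $W$ independently with probability $z$. Give each node of $W$ each of the colors $0,\dots,K$ independently with probability $\eta$. Let $\xi_u$ be the set of colors of $u$.

The $\xi_u$ are independent and identically distributed, and $\Pr(\xi_u\ne\emptyset)\le z\min\{1,2K\eta\}$. For $z\le b$ this is at most $p$. We can then generate $\xi$ inside $G_p$: each kept node receives each nonempty color set with $1/p$ times its required probability, and all other nodes receive no color.

**A probe.** Assign distinct colors from $1,\dots,K$ to the operations in $f$: one to each occurrence of $\widetilde{\mathbf P}$ and two to each occurrence of $\tilde r$. Choose a uniform node $o$ of $G$ and ask whether it has color $0$. If not, return $0$. Otherwise evaluate $f$ at $(o,o)$ recursively, as follows.

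- Evaluate order-zero factors directly, and multiply the results for a product.
- For $\widetilde{\mathbf P}f'$ at $(o,v)$ with color $j$, ask the neighbors of $v$ in random order whether they have color $j$. At the first positive answer $u$, evaluate $f'$ at $(o,u)$.
- For $\tilde r$ with colors $j,j'$, ask about the pairs $(u,j)$ with $u\sim o$ and $(u,j')$ with $u\sim v$, in one random order. At the first positive answer, return $1$ for $j$ and $-1$ for $j'$.

A scan with no positive answer returns $0$. Call the output $Y\in[-1,1]$. Define
$$
g(\xi)=\mathbb E(Y\mid\xi),\qquad \widehat F(z)=\frac{g(\xi)}{z\eta},\qquad F(z)=\mathbb E\widehat F(z).
$$
Each scan selects a uniform positive pair. So $g(\xi)$ is determined by $N$ and the subgraph on the colored nodes. At $z=1$ all colors are independent, which gives $F(1)=\bar f(G)$.

**Growth.** Fix $o$ and all the orders, and consider the transcripts whose first answer is positive. The probability of a transcript is a product over the nodes questioned:

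- A node with $i\ge1$ positive and $j$ negative answers contributes $z\eta^i(1-\eta)^j$.
- A node $u$ with $j$ answers, all negative, contributes $1-z\tau_u$, where $\tau_u=1-(1-\eta)^j$.

After division by $z\eta$, these products are polynomials in $z$. For $z\in(0,1]$ they are nonnegative and sum to one. Each contains at most $K$ remaining factors $z$, and has $\sum_u\tau_u\le\eta K\Delta=K\Delta'$.

If $|1-z|<1$, compare each product with its value at $q=1-|1-z|$. We have $q\le|z|$ and $|1-z\tau|\le1-q\tau$ for $\tau\in[0,1]$. Summing over transcripts and averaging over $o$ and the orders gives (4). If $0<|z|\le1/2$, compare with $q=|z|$, using $|1-z\tau|\le(1-q\tau)e^{3q\tau}$. This gives (5), and $z=0$ follows by continuity.

**Variance.** Let $\delta_u$ be the probability that $u$ is questioned. This event is independent of $\xi_u$, and the first question to $u$ has a positive answer with probability $z\eta$. The expected number of positive answers is at most $z\eta(K+1)$. Thus $\sum_u\delta_u\le2K$.

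Condition on $W$. Let $\mathbf P_W$ and $d^W$ be the mean aggregator and the degrees of the subgraph induced by $W$. A scan for one color around $v$ selects $u$ with probability at most $\min\{1,\eta d^W_v\}\mathbf P_W(v,u)$. Each color $j\ge1$ ends a chain of some fixed number $i\ge1$ of scans, starting at $o$ and using distinct colors. So the probability of a positive answer to $(u,j)$ is at most
$$
\frac\eta N\sum_{o\in W}\eta\,d^W_o\,\mathbf P_W^i(o,u)\le\frac{\eta^2\Delta}N\,\mathbf 1\{u\in W\},
$$
because the degree measure is stationary. Average over $W$, sum over $j$, and include color $0$. This gives $z\eta\delta_u\le z\eta(1+K\eta\Delta)/N$, so $\delta_u\le2K\eta\Delta/N$.

We finish with the two-run argument for query algorithms (cf. [18]). Run independent probes on independent colorings $\xi,\xi'$, and let $I,I'$ be the sets of nodes questioned. Let $\xi''$ equal $\xi$ on $I$ and $\xi'$ elsewhere. Given the roots and orders of both probes, $\xi''$ has the law of $\xi$.

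On $\xi''$ the first probe repeats its output. So does the second, unless $\xi_u\ne\xi'_u$ for some $u\in I\cap I'$. The product of the two outputs has mean $\mathbb Eg^2$ on $\xi''$, and mean $(\mathbb Eg)^2$ in the original runs. Consequently,
$$
\operatorname{Var}g\le2\sum_u\delta_u^2\Pr(\xi_u\ne\xi_u')\le8Kz\eta\sum_u\delta_u^2\le\frac{32K^3z\eta^2\Delta}N.
$$
Divide by $(z\eta)^2$. ∎

**Lemma 3.** *There are finitely many points $z_i\in[b/4,b/2]$ and real coefficients $c_i$, depending only on $K,b,\Delta'$, such that $\sum_i|c_i|\le e^{CK\kappa}$ and*
$$
\Big|F(1)-\sum_ic_iF(z_i)\Big|\le e^{-2K}
$$
*for every polynomial $F$ satisfying (4) and (5).*

*Proof.* For $J\ge2$ equally spaced points spanning an interval of length $h$,
$$
\sum_j\prod_{i\ne j}|x_j-x_i|^{-1}=\frac{(2(J-1)/h)^{J-1}}{(J-1)!}\le(2e/h)^{J-1}. \tag{6}
$$

**Step 1.** Take $J=\lceil40K/b\rceil$ equally spaced points $w_j$ spanning $[2/b,4/b]$, and put
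$$
\Omega(w)=\prod_j\frac{w-w_j}{w+w_j-3/2}.
$$
Then $|\Omega|=1$ on the line $\operatorname{Re}w=3/4$, and $|\Omega(1)|\le e^{-Jb/8}\le e^{-5K}$. For $\operatorname{Re}w\ge3/4$, (4) gives
$$
|F(1/w)|\le(|w|-|w-1|)^{-K}\le(4|w|)^K.
$$

Apply the residue theorem in this half-plane to $F(1/w)/\big(w^{K+1}(w-1)\Omega(w)\big)$, which is $O(|w|^{-2})$. The boundary integral has modulus at most $4^K\int_{\mathbb R}(1/16+y^2)^{-1}dy=4\pi\cdot4^K$. Hence
$$
\Big|F(1)+\sum_j\frac{\Omega(1)\,F(1/w_j)}{w_j^{K+1}(w_j-1)\Omega'(w_j)}\Big|\le2\cdot4^Ke^{-5K}\le\tfrac12e^{-2K}.
$$
We have $|\Omega'(w_j)|^{-1}\le(8/b)^J\prod_{i\ne j}|w_j-w_i|^{-1}$. By (6), the coefficients have mass at most $(8e)^J\le e^{CK/b}$.

Let $b_1=1/(8\sqrt{\Delta'})$. If $b\ge b_1$, then $1/b\le4\kappa$, and the lemma follows.

**Step 2.** If $b<b_1$, first use Step 1 with $b_1$ in place of $b$. This gives points $\zeta\in(0,b_1]$ and mass at most $e^{CK\sqrt{\Delta'}}$. Replace each $F(\zeta)$ by the value of the Lagrange interpolant at $J'$ equally spaced points spanning $[b/4,b/2]$.

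Hermite's remainder formula on the circle $|z|=4b_1\le1/2$, together with (5), bounds each interpolation error by $\frac43\,3^{-J'}e^{3K\sqrt{\Delta'}/2}$. With $J'=\lceil C_3K\sqrt{\Delta'}\rceil$ and $C_3$ large, the total added error is at most $\frac12e^{-2K}$. By (6), the mass grows by a factor of at most $\big(e/(b\sqrt{\Delta'})\big)^{J'-1}$. Since $1/(b\sqrt{\Delta'})>8$, the final mass is at most $e^{CK\kappa}$. ∎

## Appendix C. The Upper Bound

**Theorem 3.** *Let $N\ge3$, $1\le d\le\Delta\le N^{0.99}$ and $t=\min\{T,\log N\}$. There is an estimator $\widehat R$, computed from $G_p$, such that for every $G\in\mathcal G(N,d,\Delta)$,*
$$
\mathbb E\sup_\Theta|\widehat R-R_G|\le
\begin{cases}C\log^{2L+3}(et)/t&\text{for mean aggregation},\\[2pt]
C\log^{2L+5}(et)/t^{1/4}&\text{for symmetric normalization}.\end{cases}
$$
*Minimizing $\widehat R$ shows that $\mathcal E$ is at most twice this bound.*

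*Proof.* Take a $1/K$-net of $\Theta$ with at most $e^{CK}$ points. At each net point, expand the loss by Lemma 1. Estimate the average of each monomial by $\sum_ic_i\widehat F(z_i)$, using Lemmas 2 and 3. Extend $\widehat R$ to $\Theta$ by rounding to the net.

At a net point, the bias is at most $\epsilon_K+Ke^{-K}$. The standard deviation is at most
$$
Ke^Ke^{CK\kappa}\sqrt{128K^3\Delta/(bN)}.
$$
Sum the standard deviations over the net, and use $\kappa\ge\log(1+1/b)\ge\log2$. This gives
$$
\mathbb E\sup_\Theta|\widehat R-R_G|\le C\epsilon_K+e^{C_4K\kappa}N^{-0.005}. \tag{7}
$$

We always have $\kappa\le1/b\le1/p$. If $b=1$, then $\kappa\le1$. Otherwise $b\ge pd/(2K\Lambda)$, and we use $\Delta'\le\Lambda\Delta/d$ and the monotonicity of $\kappa$. Together these give
$$
K\kappa\le\min\Big\{\frac Kp,\ K+\varphi\big(2K\sqrt{\Lambda\Delta/d}\,\big)\Big\}. \tag{8}
$$

Choose $K=\lfloor\alpha t/\sqrt{\log(et)}\rfloor$ for a small constant $\alpha\le1/6$. If this is zero, then $t$ is bounded and $\widehat R=0$ suffices. Otherwise $T\ge3$, so $p\log N$ or $k_*\sqrt{d/\Delta}$ is at least $T/3$.

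In the first case, $K/p\le3\alpha\log N$. In the second case, $2K\sqrt{\Lambda\Delta/d}\le6\alpha k_*$, and $\varphi(6\alpha k_*)\le12\alpha\log N$ by (3). In both cases (8) gives $K\kappa\le13\alpha\log N$. For $\alpha$ small, the last term of (7) is at most $N^{-0.004}\le C/t$. Substituting $K$ into $\epsilon_K$ completes the proof. ∎

## Appendix D. The Lower Bound

**Lemma 4.** *There is an absolute constant $c_1>0$ with the following property. For integers $m\ge2$ and $D\ge2m$, there are probability measures $\mu_\pm$ on $\{0,\dots,D\}$ and an integer $k\ge c_1\sqrt{mD}$ such that the moments of $\mu_+$ and $\mu_-$ of order below $k$ agree, and*
$$
\mathbb E_{\mu_\pm}(a-m)^2\le1,\qquad \mathbb E_{\mu_+}(a-m)_+-\mathbb E_{\mu_-}(a-m)_+\ge c_1.
$$

*Proof.* Put $k_0=c_0\sqrt{mD}$. Apply Paturi's theorem with $m-1$ and $D-2$, and shift by one. By linear programming duality, there is a function $u_0$ on $\{1,\dots,D-1\}$ with $\|u_0\|_1=1$ and $u_0(m)>1/3$ that is orthogonal to all polynomials of degree below $k_0$.

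We now localize $u_0$ near $m$. Let $j=\lceil k_0/4\rceil$ and $h(a)=\cos\big(j\arccos(1-2a/E)\big)$, where $E\in[D,4D]$. This is a polynomial of degree $j$, bounded by $1$ on $[0,D]$. With $\theta=2\arcsin\sqrt{m/E}$,
$$
|h'(m)|=\frac{j\,|\sin j\theta|}{\sqrt{m(E-m)}}.
$$
As $E$ varies, $j\theta$ covers an interval of length at least $j\sqrt{m/D}\ge c_0/2$. So we can choose $E$ with $|h'(m)|\ge(c_0/8)\sin(c_0/4)$. The polynomial
$$
V(a)=\frac{h(a)-h(m)}{h'(m)(a-m)}
$$
has degree below $k_0/4$. It satisfies $V(m)=1$ and $|V(a)|\le C/|a-m|$ on $[0,D]$.

Let $u=u_0V^2$, extended by zero, and let $\psi(a)=u(a+1)-2u(a)+u(a-1)$. Then $\psi$ is supported on $\{0,\dots,D\}$ and is orthogonal to the polynomials of degree below $k=\lceil k_0/2\rceil$. Moreover,
$$
\sum_a|\psi(a)|\big(1+(a-m)^2\big)\le C_5,\qquad\sum_a\psi(a)(a-m)_+=u(m)>\tfrac13.
$$
The positive and negative parts of $\psi/C_5$ have equal mass, which is at most one. Complete each to a probability measure by adding an atom at $m$. ∎

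**Lemma 5.** *Let $s$ be a positive integer with $sD\le\Delta$. The laws of $\operatorname{Bin}(sa,p)$ for $a\sim\mu_+$ and for $a\sim\mu_-$ have total variation distance at most*
$$
\sqrt{\Delta+1}\,\Big(1+\frac k{8ep\Delta}\Big)^{-k}.
$$

*Proof.* The polynomial $g(z)=\frac12\sum_a(\mu_+-\mu_-)(a)z^{sa}$ has degree at most $\Delta$, mass at most one, and a zero of order at least $k$ at $1$. By Taylor's formula,
$$
|g(z)|\le\min\{1,(e\Delta|1-z|/k)^k\}\qquad(|z|\le1).
$$
The map $w=\frac k{4e\Delta}\cdot\frac{1+z}{1-z}$ sends the open disc to the right half-plane. In this variable, $|g|\le\min\{1,(2|w|)^{-k}\}$.

Let $h(w)=w+\sqrt{1+w^2}$, which is holomorphic in the half-plane and extends continuously to its boundary. It satisfies $|h|\le1+2|w|$ throughout, and $|h|\le\max\{1,2|w|\}$ on the imaginary axis. So $gh^k$ is bounded, with modulus at most one on the boundary. The maximum principle for bounded functions on a half-plane gives $|g|\le|h|^{-k}$.

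From $h-1/h=2w$ and $\operatorname{Re}h>0$ we obtain $|h|\ge1+\operatorname{Re}w$. For $z=1-p+p\zeta$ with $|\zeta|=1$ and $\zeta\ne1$,
$$
\operatorname{Re}w=\frac k{4e\Delta}\Big(\frac1p-1\Big)\ge\frac k{8ep\Delta}.
$$
The required distance is the mass of the polynomial $\zeta\mapsto g(1-p+p\zeta)$. Parseval's identity and the Cauchy–Schwarz inequality finish the proof. ∎

**Theorem 4.** *There is an absolute constant $C_0\ge2$ such that the following holds for either normalization. Let $N\ge N_0$, let $m$ be an integer with $2\le m\le\log^2N$, and put $s=\lceil d/m\rceil$. If $4(d+m)\le\Delta\le N^{0.99}$ and*
$$
m\Delta/s\ge C_0k_*^2, \tag{9}
$$
*then $\mathcal E\ge c/m$.*

*Proof.* All $o(1)$ terms below are uniform in the parameters. We have $d\le sm\le\Delta/4$. Take $D=\lfloor\Delta/(2s)\rfloor\ge2m$ in Lemma 4. For $C_0$ large, (9) gives $k\ge8ek_*$. By (3), the distance in Lemma 5 is then at most $N^{-3}$.

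**The graphs.** A *block* with parameter $a$ is a complete bipartite graph. One side has $d$ centers with feature $0$. The other side has $sa$ leaves with feature $1$ and $sm$ leaves with feature $-1$. Only the first feature coordinate is used. All degrees in a block lie in $[d,\Delta]$.

For either normalization, $\Phi_0=\mathbf S\sigma(\mathbf Sx)$ equals $0$ at the centers and $(a-m)_+/(a+m)\in[0,1]$ at the leaves. Its sum over the block is $s(a-m)_+$. For each $\omega\in\{-1,1\}$, some $\mathcal H_\omega\in\Theta$ computes $\omega\Phi_0$, since intermediate layers can copy a nonnegative channel.

Let $M=\lfloor N/(32sm)\rfloor\ge cN^{0.01}$. Independently draw $M$ blocks from $\mu_+$ and label their nodes $\omega$. Draw $M$ blocks from $\mu_-$ and label their nodes $-\omega$. The total size $Z$ of the blocks satisfies $\mathbb EZ\le N/4$ and $\operatorname{Var}Z\le2Ms^2$. Thus $Z\le N/2$ with probability $1-o(1)$. Add $(N-Z)_+$ isolated nodes with feature and label $0$.

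**The two signs need different weights.** Let $NR_\omega$ be the total loss on the blocks, plus $N-Z$ times the loss at an added isolated node. When $Z\le N$, $R_\omega$ is the loss of the graph. Put $\bar R_\omega=\mathbb ER_\omega$. Then
$$
\bar R_\omega(\mathcal H_\omega)=\frac{\mathbb EZ}N-\Gamma,\qquad
\Gamma=\frac{sM}N\big(\mathbb E_{\mu_+}(a-m)_+-\mathbb E_{\mu_-}(a-m)_+\big)\ge\frac{c_1}{64m}.
$$
Since $|z-1|+|z+1|\ge2$, every $\mathcal H$ satisfies $\bar R_1(\mathcal H)+\bar R_{-1}(\mathcal H)\ge2\mathbb EZ/N$. So for every $\mathcal H$, at least one sign satisfies
$$
\bar R_\omega(\mathcal H)-\bar R_\omega(\mathcal H_\omega)\ge\Gamma. \tag{10}
$$

The blocks are independent, and their sizes have second moment at most $C(sm)^2$. Hence $\operatorname{Var}R_\omega(\mathcal H)\le C/M$. Apply Chebyshev's inequality on a $c\Gamma$-net of $\Theta$, which has at most $(Cm)^C$ points. With probability $1-o(1)$,
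$$
Z\le N\qquad\text{and}\qquad\sup_\Theta|R_\omega-\bar R_\omega|\le\Gamma/4. \tag{11}
$$

**The sample does not reveal the sign.** List the blocks with label $1$ first. Tell the learner the numbers of sampled centers, positive leaves and negative leaves in each block. Also reveal the number of added isolated nodes that were sampled. These data determine $G_p$.

The last count depends on $Z$, and we first remove this dependence. The laws $\operatorname{Bin}(j,p)$ and $\operatorname{Bin}(j+1,p)$ have total variation distance $p\max_i\Pr(\operatorname{Bin}(j,p)=i)\le C\sqrt{p/j}$. Replace the last count by an independent $\operatorname{Bin}(N-\lfloor\mathbb EZ\rfloor,p)$ variable. This changes the law of the data by at most
$$
o(1)+C\sqrt{p/N}\,\big(s\sqrt{2M}+1\big)\le o(1)+C\sqrt{ps/m}.
$$
This is $o(1)$, because (9) and (3) give $ps/m\le p\Delta/k_*^2\le1/\log N$.

After the replacement, the sign affects only the $2M$ independent counts of positive leaves. The two laws then differ by at most $2MN^{-3}$. So the original data have total variation distance $o(1)$ between the two signs.

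It follows that, for every training method, there is a sign $\omega$ for which its output satisfies (10) with probability at least $1/2-o(1)$. By (11), with probability at least $1/3$ the graph lies in $\mathcal G(N,d,\Delta)$ and the excess loss is at least $\Gamma/2$. Some fixed graph in the class therefore has expected excess loss at least $\Gamma/6$. ∎

## Appendix E. Proof of Theorems 1 and 2

*Proof of Theorem 1.* Since $pd\le\log N$, (3) gives $T\le4\log N$. The upper bound follows from Theorem 3.

For the lower bound, put $A=4C_0$ and $m=\lceil AT\rceil$. For $N$ large, $m\le(\log^2N)/8$, so $4(d+m)\le\Delta$. By (2) and (3),
$$
\frac{m^2\Delta}d\ge A^2k_*^2,\qquad m\Delta\ge A\big(\log^2N+p\Delta\log N\big)\ge\frac A2k_*^2.
$$
Since $s\le2\max\{1,d/m\}$, condition (9) holds. Theorem 4 gives $\mathcal E\ge c/T$. ∎

*Proof of Theorem 2.* The hypotheses force $N\to\infty$. If $T\to\infty$, then Theorem 3 gives $\mathcal E\to0$.

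Otherwise $T\le T_0$ along a subsequence, for some constant $T_0\ge1$. Take $m=\lceil C_0T_0^2\rceil$. Since $s\le d$,
$$
m\Delta/s\ge C_0T^2\Delta/d\ge C_0k_*^2.
$$
Eventually $4(d+m)\le\Delta$, because $\Delta\ge8d$ and $\Delta\to\infty$. Theorem 4 then keeps $\mathcal E$ bounded away from zero along this subsequence. ∎
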